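# A sharp depth threshold for the stable recovery of multichannel convolutional linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a chain of $K\ge2$ convolutional linear layers of stride one, with the same number $w\ge2$ of channels throughout, input and output included. Signals have $N$ samples, and the kernels of layer $k$ have a prescribed support $S_k$ with at least two points. We prove that almost every such network is stably determined by its end-to-end filter, up to changes of basis in the hidden channels, if and only if

$$1+\sum_k(|S_k|-1)<N\qquad\text{and}\qquad |S_k+S_{k+1}|\ge|S_k|+|S_{k+1}|\quad\text{for all }k<K.$$

This holds for sufficiently large periodic images, when the supports lie in a fixed window and the differences of each support generate the lattice. It also holds for arbitrary supports when $N$ is prime or the grid is infinite. For $3\times3$ kernels on large periodic $n\times n$ images, the condition is $8K+1<n^2$. In the periodic settings, when the condition holds and all $|S_k|\ge3$, we deduce a nonlinear result: for any non-affine analytic activation, two Jacobians stably determine the kernels of almost every network, up to rescalings and permutations of the channels.

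**Key words.** Stable recovery, identifiability, convolutional networks, matrix factorization, Gauss map.

## 1. Introduction

### 1.1. The aim of this work

The kernels of a trained network can be interpreted only if the function it computes determines them. Malgouyres and Landsberg [1] asked which architectures have this property, with an error on the kernels proportional to the error on the function. For convolutional linear networks, they found the exact condition for this to hold, up to rescaling, for all nonzero kernels.

On a single chain, their condition says that all the sums $s_1+\dots+s_K$, with $s_k\in S_k$, are distinct. The signal length must then be exponential in the depth, and two $3\times3$ layers already violate the condition. As they point out, it excludes the architectures used in applications.

We show that the answer changes once a null set of parameters is discarded and changes of basis in the hidden channels are allowed. Ordinary overlapping kernels are then stably recoverable up to the depth at which the network has as many free parameters as its end-to-end filter has entries.

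**Informal theorem 1.1. Stability up to the parameter count.** *Consider $K\ge2$ linear layers with $3\times3$ kernels and $w\ge2$ channels throughout, acting on periodic $n\times n$ images, where $n$ exceeds an absolute constant.*

- *Suppose $8K+1<n^2$. For almost every network $\overline W$ there is a constant $C$ with the following property. If $\overline W$ and any other network $W^*$ fit the same filter with small errors $\delta$ and $\eta$, then $\|W^*-\overline W\|\le C(\delta+\eta)$ after a change of basis in the hidden channels of $W^*$.*
- *If $8K+1\ge n^2$, a nonempty open set of networks is not identifiable.*

The formal statements, for general supports, are Theorems 6.1 and 6.2. Theorem 7.1 shows that an activation function reduces the changes of basis to rescalings and permutations.

The constant $C$ depends on $\overline W$, and we do not estimate it. We do not compute the minimal image size or give an efficient recovery algorithm. Strides and unequal widths are not treated.

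### 1.2. The networks under study

Let $G$ be a finite abelian group or $\mathbb Z^r$, and let $N=|G|\le\infty$. Fix $K\ge2$, $w\ge2$ and finite sets $S_1,\dots,S_K\subset G$ with $|S_k|\ge2$. Layer $k$ is a map $W_k:G\to\mathbb R^{w\times w}$ supported in $S_k$. Its $(a,b)$ entry is the kernel joining channel $b$ to channel $a$. The end-to-end filter is

$$\Phi(W)=W_1*\cdots*W_K .$$

We write $W'\sim W$ if $W'_k=A_{k-1}^{-1}W_kA_k$ for invertible matrices $A_k$ with $A_0=A_K=I$. Equivalent networks have the same filter.

**Definition 1.2.** The network $W$ is *identifiable* if $\Phi(W')=\Phi(W)$ implies $W'\sim W$. It is *stably identifiable* if there are $C,\eta_0>0$ such that every $W'$ with $\|\Phi(W')-\Phi(W)\|\le\eta_0$ is equivalent to some $W''$ with

$$\|W''-W\|\le C\,\|\Phi(W')-\Phi(W)\|.$$

The competitor $W'$ is not assumed to be generic, bounded, or close to $W$.

### 1.3. Bibliography

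**1.3.1. Matrix factorization and deconvolution.** For two factors and one channel, essentially optimal sample counts are known when the factors lie in generic subspaces [2, 3]. The count given in [1] for arbitrary depth also assumes a generic measurement operator. Here the operator is imposed by the architecture.

Single-channel linear networks are studied in [4, 5] through polynomial factorization. Generic uniqueness holds there in dimension one when the strides exceed one. Kayal, Nair and Saha [6] recover the factors of a product of random $w\times w$ matrices of affine forms, when the number of variables is at least of order $w^2$. These methods need the product as a polynomial. With $3\times3$ kernels, that polynomial is lost to wrap-around from depth about $n/2$, whereas our threshold is about $n^2/8$.

**1.3.2. Networks with activation.** Identifiability from the whole input-output map is known for tanh networks [7] and for single-channel convolutional networks with monomial activation [8, 9]. Fully connected ReLU networks are studied in [10]. Theorem 7.1 concerns multichannel networks and uses only finitely many Jacobians.

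**1.3.3. Origin of the tools.** In Fourier coordinates, a single-channel network parametrizes a Hadamard product of linear spaces [11]. Deducing uniqueness from tangency is the method of Chiantini and Ciliberto [12] for secant varieties. Lemma 3.1 is the torus version of a known fact on degenerate Gauss maps [13], and Gauss maps are applied to sums of subvarieties in [14]. Giving the factors disjoint sets of Fourier zeros follows Tao's proof of the Cauchy–Davenport inequality [15].

### 1.4. Organization

Section 2 lists the hypotheses, and Section 3 contains two geometric lemmas. Section 4 proves the main tool, which reduces uniqueness for every width $w\ge2$ to three conditions on scalar kernels. Section 5 verifies these conditions. Section 6 gives the necessary and sufficient condition for stable recovery, and Section 7 treats activations.

## 2. Notation and hypotheses

Put

$$d_k=|S_k|-1,\qquad D=1+d_1+\dots+d_K .$$

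Modulo equivalence, the network has $w^2D$ parameters. We work in one of three settings.

- **(A) Periodic images.** A finite window $Q\subset\mathbb Z^r$ is fixed, with $r\ge1$. Each $S_k$ is the image in $G$ of a subset of $Q$ whose differences generate $\mathbb Z^r$. The group is $G=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_r}$ with all $n_i\ge n_0(Q)$. The constant $n_0(Q)$ does not depend on $K$ or $w$.
- **(B) Prime length.** $N$ is prime, and the supports are arbitrary.
- **(C) Infinite grid.** $G=\mathbb Z^r$, and the supports are arbitrary.

The condition on the architecture is

$$D<N\qquad\text{and}\qquad|S_k+S_{k+1}|\ge|S_k|+|S_{k+1}|\quad(1\le k<K).\tag{2.1}$$

For $3\times3$ kernels, its second part reads $25\ge18$.

The matrix-valued analogue of the Segre embedding used in [1] is

$$P(W)=\big(W_1(s_1)\cdots W_K(s_K)\big)_{s\in S_1\times\dots\times S_K}.$$

It is constant on equivalence classes.

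In Sections 3 to 5, the group $G$ is finite and all parameters are complex. *Generic* means outside a proper algebraic subset. The Fourier transform turns convolution into the pointwise product of the algebra $\mathcal R=\mathbb C^{\widehat G}$. Kernels supported in $S_k$ form a subspace $L_k\subset\mathcal R$ of dimension $d_k+1$, which contains invertible elements. The span $L_kL_l$ of all products has dimension $|S_k+S_l|$.

With $\mathbb M=\mathbb C^{w\times w}$, we have $W_k\in\mathbb M\otimes L_k$ and $\Phi(W)=W_1\cdots W_K$. For one channel we write $\phi(h)=h_1\cdots h_K$. Orthogonality refers to the bilinear forms

$$\langle x,y\rangle=\sum_jx(j)y(j),\qquad\langle X,Z\rangle=\sum_j\operatorname{tr}\big(X(j)Z(j)\big).$$

## 3. Facts on the logarithmic Gauss map

Let $V\subset\mathcal R^\times$ be a smooth irreducible locally closed subvariety, stable under multiplication by nonzero scalars. Set $\tau(x)=x^{-1}T_xV$. This space contains the constants. The conormal bundle

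$$\mathcal N_V=\{(x,\mu):x\in V,\ \mu\perp\tau(x)\}$$

has dimension $N$. Its *Gauss map* is $\gamma:\mathcal N_V\to1^\perp$, $\gamma(x,\mu)=\mu$.

**Lemma 3.1.** *If only the constants lie in every $\tau(x)$, then $\gamma$ is a submersion at a generic point.*

*Proof.* Let $\Xi$ be the closure of the image of $\gamma$, and write $\dim\Xi=N-e$. The form $\langle\mu,dx/x\rangle$ vanishes on $\mathcal N_V$, and so does its differential. Hence any two tangent vectors satisfy

$$\langle\dot\mu_1,\dot x_2/x\rangle=\langle\dot\mu_2,\dot x_1/x\rangle .$$

A generic fibre $\gamma^{-1}(\mu)$ is smooth of dimension $e$. By this identity, its logarithmic tangent space is everywhere equal to the $e$-dimensional space $(T_\mu\Xi)^\perp$.

The closure of a component of the fibre is therefore invariant under the Zariski closure of the group $\exp((T_\mu\Xi)^\perp)$. That closure must have dimension $e$, so $(T_\mu\Xi)^\perp$ is the Lie algebra of a subtorus. There are only countably many subtori, so this space does not depend on $\mu$. It thus lies in every $\tau(x)$, and $e=1$. ∎

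Unital subalgebras of $\mathcal R$ are spanned by idempotents. Hence, for a subspace $E\ni1$ containing no idempotent other than $0$ and $1$,

$$\xi E\subset E\ \Longrightarrow\ \xi\text{ is constant}.\tag{3.1}$$

In particular, Lemma 3.1 applies to $E^\times=E\cap\mathcal R^\times$.

**Lemma 3.2.** *Suppose that $\gamma$ is a submersion at $(x^0,\lambda)$ and that $\tau(x^0)$ contains no idempotent other than $0$ and $1$. Let $E\ni1$ be a subspace of dimension $e+1$, and let $\mathcal C\subset V$ be a complex submanifold of codimension $e$ through $x^0$. Assume that $yx\in V$ for all $(y,x)$ in a neighbourhood of $(1,x^0)$ in $E\times\mathcal C$. Then these products cover a nonempty open subset of $V$.*

*Proof.* Differentiating in $y$ gives $E/y\subset\tau(yx)$. In particular $E\subset\tau(x^0)$, so (3.1) holds. Near $(1,x^0,\lambda)$, consider the manifold

$$\mathcal Q=\{(y,x,\mu):y\in E,\ x\in\mathcal C,\ \mu\perp\tau(yx)\}.$$

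For fixed $y$, the pairs $(yx,\mu)$ form a submanifold of codimension $e$ in $\mathcal N_V$. It is contained in $\gamma^{-1}((E/y)^\perp)$, a submanifold of the same codimension, and is therefore open in it. It follows that $(y,x,\mu)\mapsto(y,\mu)$ is a submersion $\mathcal Q\to\mathcal N_{E^\times}$. By Lemma 3.1, the map $\mathcal Q\to1^\perp$ given by $\mu$ is a submersion at some point.

This map is the composition of $(y,x,\mu)\mapsto(yx,\mu)\in\mathcal N_V$ with $\gamma$. The kernel of $d\gamma$ is the direction that rescales the base point, and rescaling $y$ produces that direction. So $\mathcal Q\to\mathcal N_V$ is a submersion at the same point. Projecting to $V$ proves the claim. ∎

## 4. The channel lifting

For $g,h\in\prod_kL_k$, define the *mixed tangent space*

$$T(g,h)=\sum_{k=1}^Kg_1\cdots g_{k-1}\,L_k\,h_{k+1}\cdots h_K .$$

Its role is the following. If $W_k=\operatorname{diag}(h^1_k,\dots,h^w_k)$ for every $k$, then

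$$\operatorname{im}d\Phi_W=\{Z: Z_{ab}\in T(h^a,h^b)\text{ for all }a,b\}.\tag{4.1}$$

For generic $(g,h)$, consecutive summands share a nonzero vector. So $\dim T(g,h)\le D$ for all $(g,h)$. Call $(g,h)$ *regular* when equality holds, and set

$$\mathcal I(h)=\bigcap_{g:\ (g,h)\text{ regular}}T(g,h).$$

Membership in $T(g,h)$ is a Zariski closed condition on regular pairs. Hence any nonempty open set of such $g$ gives the same intersection.

**Theorem 4.1. Channel lifting.** *Let $L_1,\dots,L_K$ be any subspaces of $\mathcal R$, of dimensions $d_k+1$, each containing an invertible element. Assume:*

- **(T1)** *$(h,h)$ is regular for generic $h$.*
- **(T2)** *If $\xi\phi(h)\in T(h,h)$ for all regular $(h,h)$, then $\xi$ is constant.*
- **(T3)** *$\mathcal I(h)=L_1h_2\cdots h_K$ for generic $h$.*

*Then, for every $w\ge2$ and generic $W$, the equality $\Phi(W')=\Phi(W)$ implies $W'_1=W_1A$ for some $A\in GL_w(\mathbb C)$.*

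The proof lets $W$ tend to a scalar network. A competitor $W'$ might then escape to infinity, even modulo equivalence. However, the subspace $(\mathbb M\otimes L_1)W_1'^{-1}$ stays in a compact Grassmannian, and we can determine its limit.

*Proof.* **Step 1. The base point.** Let $V$ be the smooth locus of $\overline{\operatorname{im}\phi}\cap\mathcal R^\times$. Fix a generic $h$ and put $x^0=\phi(h)$. By (T1),

$$\tau(x^0)/\mathbb C=\bigoplus_k(L_k/h_k)/\mathbb C .\tag{4.2}$$

By (T2), the space $\tau(x^0)$ contains none of the finitely many nonconstant idempotents. By (T2) and Lemma 3.1, there is $\lambda$ such that $\gamma$ is a submersion at $(x^0,\lambda)$.

Put $W^0=(h_kI)_k$ and $X^0=x^0I$. By (4.1), $d\Phi$ has rank $w^2D$ at $W^0$. This is its maximal rank, since nearby equivalence classes have dimension $(K-1)w^2$. So $Y=\overline{\operatorname{im}\Phi}$ has dimension $w^2D$, and $\Phi$ maps a small neighbourhood of $W^0$ onto a complex manifold $\mathcal Y$ of that dimension. For $X\in\mathcal Y$, set $\Theta(X)=(T_X\mathcal Y)X^{-1}$. This space contains $\mathbb M$.

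The diagonal matrices with entries in $V$ near $x^0$ form a submanifold of $\mathcal Y$ of dimension $wD$. They are the only diagonal points of $\mathcal Y$ near $X^0$, because the diagonal vectors in $T_{X^0}\mathcal Y$ form a space of dimension $wD$.

Choose a local holomorphic section $\lambda(x)\perp\tau(x)$ with $\lambda(x^0)=\lambda$, and define

$$\Lambda(\operatorname{diag}(x_a))=\operatorname{diag}(\lambda(x_a)).$$

By (4.1), $\Lambda(X)\perp\Theta(X)$ at these diagonal points. Extend $\Lambda$ to a local holomorphic section of $\Theta^\perp$ on $\mathcal Y$.

For $B\in\mathbb M\otimes L_k$, the vector

$$(W_1\cdots W_{k-1})\,BW_k^{-1}\,(W_1\cdots W_{k-1})^{-1}$$

lies in $\Theta(\Phi(W))$. Its value at $W^0$ is $\xi=B/h_k$. With $\eta_l=\dot W_l/h_l$, its derivative there is $[\eta_1+\dots+\eta_{k-1},\xi]-\xi\eta_k$. Commutators are orthogonal to $\lambda I$. Differentiating the orthogonality with $\Lambda$ therefore gives

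$$\langle\dot\Lambda,\xi\rangle=\langle\lambda I,\xi\eta_k\rangle .\tag{4.3}$$

With one channel, the same formula holds for every tangent vector of $\mathcal N_V$ at $(x^0,\lambda)$. Since $\gamma$ is a submersion there,

$$(\xi,\eta)\mapsto\langle\lambda,\xi\eta\rangle\ \text{ is nondegenerate on each }(L_k/h_k)/\mathbb C.\tag{4.4}$$

By (4.2)–(4.4), the two maps

$$x\mapsto\langle\lambda(x),\cdot\rangle\in(\tau(x^0)/\mathbb C)^*,\qquad X\mapsto\langle\Lambda(X),\cdot\rangle\in(\Theta(X^0)/\mathbb M)^*\tag{4.5}$$

are submersions at $x^0$ and $X^0$ respectively.

**Step 2. Splittings and their limits.** A *splitting at $X\in\mathcal Y$* is a left $\mathbb M$-submodule $\Sigma\subset\mathbb M\otimes\mathcal R$ of dimension $w^2(d_1+1)$, containing $I$, with the following property. There is an analytic germ $\mathcal C\subset\mathcal Y$ at $X$, of pure codimension $w^2d_1$, such that

$$ZX'\in\mathcal Y\quad\text{for all }(Z,X')\in\Sigma\times\mathcal C\text{ near }(I,X).$$

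Differentiating in $Z$ gives $\Sigma\subset\Theta(X')$. So $\mathcal C$ is contained in

$$\mathcal C_\Sigma=\{X'\in\mathcal Y:\Lambda(X')\perp\Sigma\}.$$

*Claim.* If $\Sigma_n$ is a splitting at $X_n$, with $X_n\to X^0$ and $\Sigma_n\to\Sigma$, then $\Sigma$ is a splitting at $X^0$, with germ $\mathcal C_\Sigma$.

Indeed, $\mathbb M\subset\Sigma\subset\Theta(X^0)$. Apply (4.5) and the implicit function theorem. For $\Sigma'\supset\mathbb M$ near $\Sigma$, the set $\mathcal C_{\Sigma'}$ is a manifold of codimension $w^2d_1$ in a fixed neighbourhood of $X^0$. It has a parametrization $t\mapsto c(\Sigma',t)$ by a fixed polydisc, depending holomorphically on $\Sigma'$. By dimension, the germ attached to $\Sigma_n$ is that of $\mathcal C_{\Sigma_n}$ for large $n$.

Let $F$ be a holomorphic map defining $\mathcal Y$ near $X^0$. Then $F(Z\,c(\Sigma_n,t))$ vanishes on a nonempty open set of pairs $(Z,t)$. By the identity theorem, it vanishes for all $t$ in the polydisc and all $Z\in\Sigma_n$ in a fixed ball around $I$. Letting $n\to\infty$ proves the claim.

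**Step 3. Every splitting at $X^0$ equals $\Sigma^0=\mathbb M\otimes(L_1/h_1)$.** By Step 2, the splittings at $X^0$ form a closed subset of the Grassmannian. This subset is invariant under conjugation by $GL_w$, because conjugation commutes with $\Phi$ and fixes $W^0$.

Consider conjugation by $\operatorname{diag}(t,t^2,\dots,t^w)$. A subspace that is not fixed has two distinct fixed limits, as $t\to0$ and $t\to\infty$. They are given by the lowest and highest weight components of its Plücker vector. It therefore suffices to show that every fixed splitting $\Sigma$ equals $\Sigma^0$.

A fixed left module has the form

$$\Sigma=\{Z:Z_{ab}\in E_b\},\qquad1\in E_b\subset\tau(x^0),\qquad\sum_b\dim E_b=w(d_1+1).$$

By (4.5), the set $\mathcal C_a=\{x:\lambda(x)\perp E_a\}$ is a submanifold of $V$ of codimension $\dim E_a-1$ near $x^0$.

Fix $b$ and choose $a\ne b$. This is where $w\ge2$ is used. Take $x\in\mathcal C_a$ near $x^0$ and $y\in E_a$ near $1$. Let $X$ be obtained from $X^0$ by replacing its $a$-th diagonal entry by $x$. Let $Z$ be obtained from $I$ by replacing the same entry by $y$.

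Then $X\in\mathcal C_\Sigma$ and $Z\in\Sigma$. So $\mathcal Y$ contains a neighbourhood of $ZX$ in the linear space $\Sigma X$. Since $ZX$ is diagonal, $yx$ lies in $V$, and $yx=\phi(g)$ with $g$ near $h$. We also have $\Sigma X\subset T_{ZX}\mathcal Y$. By (4.1), the $(a,b)$ entry of this inclusion reads

$$E_b\,x^0\subset T(g,h).$$

By Lemma 3.2, the products $yx$ cover an open subset of $V$. So this inclusion holds for a nonempty open set of $g$. Now (T3) gives $E_b\subset L_1/h_1$. This holds for every $b$, and comparing dimensions gives $\Sigma=\Sigma^0$.

**Step 4. Conclusion.** Suppose the theorem fails. The parameters for which the conclusion is false form a Zariski dense constructible set, which contains a nonempty Zariski open set. We can therefore choose $W^n\to W^0$ and $W'^n$ such that

- $X_n=\Phi(W^n)=\Phi(W'^n)$ is an invertible smooth point of $Y$;
- $W'^n_1\notin W^n_1\,GL_w$.

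Near $X_n$, the sets $Y$ and $\mathcal Y$ coincide.

Let $Y'$ be the closure of the set of products of layers $2,\dots,K$. It is irreducible. It has dimension $w^2(D-d_1)$, by (4.2) and the rank computation of Step 1. Hence

$$\Sigma_n=(\mathbb M\otimes L_1)(W'^n_1)^{-1}$$

is a splitting at $X_n$, with germ $W'^n_1Y'$. By compactness and Steps 2 and 3, $\Sigma_n\to\Sigma^0$.

The columns of $W'^n_1$ span a $w$-dimensional subspace of $\mathbb C^w\otimes L_1$. Its elements $v$ satisfy $\Sigma_nv\subset\mathbb C^w\otimes L_1$. By (3.1), the inclusion $\Sigma^0v\subset\mathbb C^w\otimes L_1$ forces $v\in\mathbb C^wh_1$. So these column spaces converge to $\mathbb C^wh_1$.

Let $L^\circ$ be a complement of $\mathbb Ch_1$ in $L_1$. After right multiplication by elements of $GL_w$, both $W'^n_1$ and $W^n_1$ lie in $h_1I+\mathbb M\otimes L^\circ$ and tend to $h_1I$. Both define splittings at $X_n$, so both are solutions $U$ of the square system

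$$\langle\Lambda(X_n),BU^{-1}\rangle=0\qquad\text{for all }B\in\mathbb M\otimes L^\circ .$$

At $(X^0,h_1I)$, the derivative of this system in $U$ is the form $-\langle\lambda I,B\dot U/h_1^2\rangle$. It is nondegenerate by (4.4). By the implicit function theorem, the two solutions coincide for large $n$. This is a contradiction. ∎

## 5. Identifiability in the noise-free case

We now verify (T1)–(T3), using two notions for a subspace $L\subset\mathcal R$ of dimension $d+1$.

- $L$ has *full spark* on a set $\Omega$ of at least $d+1$ frequencies if its restriction to any $d+1$ points of $\Omega$ is bijective.
- A set $J$ of $d$ frequencies is *nodal* for $L$ if the restriction $L\to\mathbb C^{J\cup\{j\}}$ is bijective for every $j\notin J$. In that case some element of $L$ vanishes exactly on $J$.

### 5.1. Two layers

**Lemma 5.1.** *Let $L,L'\subset\mathbb C^\Omega$ have full spark and dimensions $d+1,d'+1\ge2$. Assume that $\dim LL'\ge d+d'+2$. Then the pairs $(g,h)\in L\times L'$ with*

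$$\dim(Lh+gL')<d+d'+1$$

*form a set of codimension at least two.*

*Proof.* Call such pairs *degenerate*. They are the pairs for which the kernel of $(y,y')\mapsto yh+gy'$ has dimension at least two.

Suppose that $h\ne0$ vanishes at $d'$ points where $g$ does not vanish. Then $(g,h)$ is not degenerate. Indeed, $yh+gy'=0$ forces $y'$ to vanish at these points, so $y'=ch$. Then $y+cg$ vanishes at the other $|\Omega|-d'>d$ points, so $y=-cg$.

Suppose that the degenerate set has a component of codimension one, with equation $q=0$. The polynomial $q$ is bihomogeneous. By the previous paragraph and its symmetric version, $q$ has positive degree in both $g$ and $h$. We show by induction on $d+d'$ that this is impossible.

If $d=d'=1$, the multiplication $L\otimes L'\to\mathbb C^\Omega$ is injective. Degeneracy then requires $g=0$ or $h=0$, which has codimension two.

Otherwise assume, by symmetry, that $d'\ge2$. Choose disjoint sets $J,J'\subset\Omega$ of sizes $d,d'$. Let $g_0\in L$ and $h_0\in L'$ vanish exactly on $J$ and $J'$. Complete them to bases by elements $g_i$ ($i\in J$) and $h_j$ ($j\in J'$) vanishing on $J\setminus\{i\}$ and $J'\setminus\{j\}$. By the assumption on $LL'$, some product $g_ih_j$ lies outside $Lh_0+g_0L'$.

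Pick $t\in J'\setminus\{j\}$ and put $L'_t=\{h\in L':h(t)=0\}$. The spaces $L$ and $L'_t$ have full spark on $\Omega\setminus\{t\}$. Their product vanishes at $t$. It contains $g_ih_j$ and the $(d+d')$-dimensional space $Lh_0+g_0L'_t$. So the induction hypothesis applies to $(L,L'_t)$ on $\Omega\setminus\{t\}$.

If $h\in L'_t$ and $g(t)\neq0$, every relation $yh+gy'=0$ has $y'\in L'_t$. Such a pair is therefore degenerate for $(L,L')$ only if it is degenerate for $(L,L'_t)$. Hence the zeros of $q$ in $L\times L'_t$ lie in $\{g(t)=0\}$, apart from a set of codimension at least two. The restriction of $q$ is thus a nonzero multiple of a power of $g(t)$. This contradicts the positive degree of $q$ in $h$. ∎

### 5.2. Choosing the frequencies

We use three known results.

- **Chebotarev's theorem** (see [15]). If $N$ is prime, every minor of the Fourier matrix of $\mathbb Z_N$ is nonzero.
- **Laurent's theorem** [16]. The torsion points of a closed subvariety of $(\mathbb C^*)^m$ lie in finitely many cosets of subtori, each contained in that subvariety.
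- **The local lemma for injections** [17, Theorems 1 and 3]. For a uniformly random injection, consider events that each prescribe its values on a subset. Two events *conflict* if their prescriptions are incompatible. Suppose that, for each event, its probability plus the sum of the probabilities of the conflicting events is at most $1/8$. Then some injection avoids all the events.

**Lemma 5.2.** *Let $S\subset\mathbb Z^r$ have $d+1$ elements, with differences generating $\mathbb Z^r$. Put $\mathbb T=(\mathbb C^*)^r$ and $v(z)=(z^s)_{s\in S}$. There is a nonzero Laurent polynomial $F$ on $\mathbb T^d$ with the following property. If $z_0,\dots,z_d$ are torsion points, $F(z_1,\dots,z_d)\ne0$ and $z_0\notin\{z_1,\dots,z_d\}$, then $v(z_0),\dots,v(z_d)$ are linearly independent.*

*Proof.* Apply Laurent's theorem to the hypersurface $\det(v(z_0),\dots,v(z_d))=0$. Choose $F$ to vanish on the projections of the cosets that do not map onto the last $d$ factors. It remains to show that a coset $Z$ that does map onto them lies in some diagonal $\{z_0=z_i\}$.

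There are fixed rational matrices $A_i$ such that, through each of its points, $Z$ contains a local graph

$$\log z_0=\text{const}+\sum_iA_i\log z_i .$$

At a generic point of $Z$, the vectors $v(z_1),\dots,v(z_d)$ are independent and $v(z_0)=\sum c_iv(z_i)$. The map $z\mapsto[v(z)]$ is an embedding. So we are done if only one $c_i$ is nonzero. Suppose instead that $c_1c_2\neq0$.

*Case $r\ge2$.* Let $f$ be the Laurent polynomial supported in $S$ that vanishes at $z_1,\dots,z_d$. It is unique up to scale. The fibres of $(z_i)\mapsto[f]$ have dimension at most $d(r-1)$, so $f$ is generic. By Bertini's theorem, $\{f=0\}$ is irreducible.

Let $\nabla$ denote the gradient in logarithmic coordinates. Differentiate $v(z_0)=\sum c_iv(z_i)$ along the graph and apply the linear form given by $f$. This yields

$$A_i^{\mathsf T}\nabla f(z_0)=c_i\nabla f(z_i).$$

Since $S$ spans $\mathbb R^r$ affinely, each $\nabla f(z_i)$ with $i\ge1$ has a generic direction. So $A_1$ and $A_2$ are invertible, and the direction of $\nabla f(z_1)$ determines that of $\nabla f(z_2)$. Moving $z_2$ along $\{f=0\}$ shows that $\nabla f$ has constant direction on this hypersurface.

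Take $\xi\neq0$ orthogonal to that direction. Then $\xi\cdot\nabla f$ is supported in $S$ and vanishes at $z_1,\dots,z_d$, so it is a multiple of $f$. Hence $\xi\cdot s$ is constant on $S$, a contradiction.

*Case $r=1$.* Let $f_1,f_2$ span the Laurent polynomials supported in $S$ that vanish at $z_2,\dots,z_d$, and put $\psi=f_1/f_2$. Varying $z_1$ along the graph gives an identity $\psi(\beta z^{A_1})=\psi(z)$. Comparing degrees gives $A_1=\pm1$.

No nonzero polynomial with $d-1$ prescribed exponents vanishes at $d-1$ generic points. So the coefficients of the two extreme exponents are independent linear forms on the span of $f_1,f_2$. Thus $\psi(0)\ne\psi(\infty)$, which excludes $A_1=-1$.

If $A_1=1$, then $\beta=z_0/z_1$ is a root of unity of bounded order, and so it is constant on $Z$. Since $c_2\ne0$, we have $\beta\ne1$. Then $v(\beta z_1)$ and $v(z_1)$ are independent, and generic vectors $v(z_2),\dots,v(z_d)$ complete them to a basis. This contradicts the vanishing of the determinant. ∎

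**Proposition 5.3.** *In settings (A) and (B), the following hold.*

1. *Let $U\subset\widehat G$ with $|U|\le2\max_k|S_k|$. Any collection of layers with $\sum d_k\le N-|U|$ has pairwise disjoint nodal sets outside $U$.*
2. *If $|S_k+S_{k+1}|\ge|S_k|+|S_{k+1}|$, there is a set $\Omega$ of $d_k+d_{k+1}+2$ frequencies on which $L_k$ and $L_{k+1}$ have full spark and $L_kL_{k+1}$ restricts onto $\mathbb C^\Omega$.*

*Proof.* In setting (B), Chebotarev's theorem shows that any sets of the right sizes will do.

In setting (A), identify $\widehat G$ with a product grid of roots of unity in $\mathbb T$. A fixed nonzero Laurent polynomial on $\mathbb T^m$ vanishes on a fraction $O(1/\min n_i)$ of $\widehat G^m$. Only finitely many supports occur, so all the constants below depend only on $Q$.

Distinct monomials are linearly independent. Assertion 2 therefore requires only that finitely many nonzero Laurent polynomials do not vanish, which can be arranged for large $n_0$.

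For assertion 1, call an ordered $d_k$-tuple *bad* if it does not enumerate a nodal set for $L_k$. By Lemma 5.2, there are at most $\varepsilon N^{d_k}$ bad tuples, where $\varepsilon=O(1/n_0)$. Badness is invariant under translation in $\widehat G$. So at most $\varepsilon N^{d_k-1}$ bad tuples have a given frequency in a given position.

Take disjoint index blocks of sizes $d_k$, and inject their union at random into $\widehat G\setminus U$. For each $k$ and each bad tuple, consider the event that block $k$ is sent to that tuple. For large $N$, its probability is at most $2N^{-d_k}$.

The events on one block have total probability at most $2\varepsilon$. Those using a given frequency have total probability at most $2\varepsilon\sum_kd_k/N\le2\varepsilon$. Conflicting events share a block or a frequency. The local lemma therefore applies once $2|Q|\varepsilon\le1/8$. ∎

### 5.3. Arbitrary depth

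**Proposition 5.4.** *In settings (A) and (B), the inequality $D\le N$ implies (T1). Condition (2.1) implies (T1), (T2) and (T3).*

*Proof.* **(T1).** Take disjoint nodal sets $J_k$, with union $J$, and let $h_k$ vanish exactly on $J_k$. The $k$-th summand of $T(h,h)$ restricts onto $\mathbb C^{J_k}$ and vanishes on the other $J_l$. So $T(h,h)$ restricts onto $\mathbb C^J$. It also contains $\phi(h)$, which vanishes exactly on $J$ and is nonzero because $|J|=D-1<N$. Hence $(h,h)$ is regular.

**(T2).** At this $h$, the elements of $T(h,h)$ that vanish on $J$ are the multiples of $\phi(h)$. So $\xi\phi(h)\in T(h,h)$ forces $\xi$ to be constant outside $J$. Since $D<N$, we can choose $J$ to avoid any two given frequencies. Thus $\xi$ is constant.

**(T3).** Let $T_m$, $D_m$ and $\mathcal I_m$ refer to the chain $L_1,\dots,L_m$. Since $\mathcal I_1=L_1$, it suffices to prove that, for generic $h$,

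$$\mathcal I_m(h)\subset\mathcal I_{m-1}(h)\,h_m\qquad(2\le m\le K).\tag{5.1}$$

Let $q(g,h)$ be the product of the equations of the codimension-one components of $\{\dim T_m<D_m\}$, with $q=1$ if there are none. It is homogeneous in each $g_k$ and each $h_k$. We first show that it does not depend on $g_{m-1}$.

Take $\Omega$ from Proposition 5.3 for the pair $(L_{m-1},L_m)$. Since $D_m<N$, there are disjoint nodal sets $J_1,\dots,J_{m-2}$ outside $\Omega$. For $k\le m-2$, let $g_k=h_k$ vanish exactly on $J_k$. Fix an invertible $h_{m-1}$.

If $h_m$ is invertible, the first $m-2$ summands of $T_m$ together restrict onto $\mathbb C^{J_1\cup\dots\cup J_{m-2}}$. The last two summands add up to

$$h_1\cdots h_{m-2}\,(L_{m-1}h_m+g_{m-1}L_m).$$

This space vanishes on the sets $J_k$. By Lemma 5.1, its restriction to $\Omega$ has dimension $d_{m-1}+d_m+1$, except for $(g_{m-1},h_m)$ in a set of codimension at least two. Outside that set, the specialized polynomial $q$ can therefore vanish only where $h_m$ is not invertible. So it is a nonzero polynomial in $h_m$ alone. By homogeneity, $q$ has degree zero in $g_{m-1}$.

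Now fix a generic $h$. The values of $g$ that are not regular for $T_m$ lie in the union of $\{q(\cdot,h)=0\}$ and a set of codimension at least two. Put $L_1^\circ=L_1$, and for $k\ge2$ let $L_k^\circ$ be a complement of $\mathbb Ch_k$ in $L_k$. For regular $g$, each $v\in\mathcal I_m(h)$ has a unique expression

$$v=\sum_{k=1}^mg_1\cdots g_{k-1}\,y_k(g)\,h_{k+1}\cdots h_m,\qquad y_k(g)\in L_k^\circ .$$

The rational map $y_m$ has poles only along $q=0$. So $q^ey_m$ is a polynomial for some $e$. Only the last product in the sum contains the factor $g_{m-1}$. By uniqueness, $y_m$ is homogeneous of degree $-1$ in $g_{m-1}$, and so is the polynomial $q^ey_m$. Hence $y_m=0$. Thus $v/h_m\in T_{m-1}(g,h)$ for generic $g$, which proves (5.1). ∎

**Theorem 5.5. Generic identifiability.** *In settings (A) and (B), assume (2.1) and $w\ge2$. For generic complex $W$, every complex $W'$ with $\Phi(W')=\Phi(W)$ is equivalent to $W$.*

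*Proof.* By Proposition 5.4 and Theorem 4.1, $W'_1=W_1A$. Cancelling the invertible factor $W_1$ gives

$$(AW'_2)W'_3\cdots W'_K=W_2\cdots W_K.$$

The shorter chain also satisfies (2.1). We conclude by induction, the case of one layer being trivial. ∎

## 6. Stable recovery

We return to real parameters.

**Theorem 6.1. Sufficient condition for stable recovery.** *In each of the settings (A), (B), (C), and for every $w\ge2$, condition (2.1) implies that all $W$ outside a proper algebraic subset are stably identifiable.*

*Proof.* Setting (C) reduces to (B). Choose a prime $p>D$ and a homomorphism $\mathbb Z^r\to\mathbb Z_p$ that is injective on $S_1+\dots+S_K$. It identifies the two networks and preserves (2.1).

In settings (A) and (B), Theorem 5.5 shows that $P$ is constant on the generic complex fibres of $\Phi$. So the closure of the image of $(\Phi,P)$ projects generically injectively, hence birationally, onto the closure of the image of $\Phi$. There are therefore a polynomial $q$ and a polynomial map $R$ such that $q\circ\Phi\not\equiv0$ and

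$$q(\Phi(W'))\,P(W')=R(\Phi(W'))\qquad\text{for every }W'.\tag{6.1}$$

Fix $s^0\in\prod S_k$. When $P(W')_{s^0}$ is invertible, put $B_0=I$ and $B_k=W'_1(s^0_1)\cdots W'_k(s^0_k)$. Define a real network $\nu(W')\sim W'$ by

$$\nu(W')_k=B_{k-1}W'_kB_k^{-1}\quad(k<K),\qquad\nu(W')_K=B_{K-1}W'_K .$$

Each coefficient of $\nu(W')$ has the form $P(W')_sP(W')_{s^0}^{-1}$ or $P(W')_s$.

Let $W$ satisfy $q(\Phi(W))\det P(W)_{s^0}\ne0$. By (6.1), whenever $\Phi(W')$ is close to $\Phi(W)$, the network $\nu(W')$ is defined and is a fixed smooth function of $\Phi(W')$. Hence

$$\|\nu(W')-\nu(W)\|=O(\|\Phi(W')-\Phi(W)\|).$$

Applying the fixed change of basis that takes $\nu(W)$ to $W$ finishes the proof. ∎

**Theorem 6.2. Necessary condition for identifiability.** *In each of the settings (A), (B), (C), and for every $w\ge2$, if (2.1) fails then a nonempty open set of real networks is not identifiable.*

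*Proof.* Suppose $D>N$. Near a point where $d\Phi$ has maximal rank, the fibres are manifolds of dimension at least $w^2(D+K-1-N)>w^2(K-1)$. They cannot be single equivalence classes.

Now suppose $D\le N$. We will find a block of consecutive layers, with sumset $S$, and two real single-channel parameters $h,h'$ for this block, with nonzero kernels, such that:

- $\phi(h)=\phi(h')$, and $\phi$ is a submersion onto $\mathbb R^S$ at both points;
- for some $k$, the kernels $h_k$ and $h'_k$ are not proportional.

This suffices. By (4.1), the multichannel map of the block is a submersion at both $hI$ and $h'I$. So every block near $hI$ has the same product as a block near $h'I$. Complete both blocks by the same remaining layers, close to fixed nonzero scalar kernels. The two networks have different values of $P$ by continuity, so they are inequivalent.

*Setting (A) with $D=N$.* Take the whole chain. For large $n_0$, we have $K\ge(N-1)/|Q|>2^{|Q|}$, so two layers have the same support. By (T1), $\phi$ is a submersion at a generic real $h$. Exchanging those two layers gives $h'$.

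*All other cases.* If some consecutive pair violates (2.1), take that pair. Otherwise we are in setting (B) with $D=N$, and we take the whole chain. Let $m=\sum d_k$ over the block. Then $|S|\le m+1$.

A product of nonzero complex kernels of the block is nonzero. In setting (B), it has at most $m<N$ Fourier zeros. In settings (A) and (C), it is a product of two nonzero Laurent polynomials, with no wrap-around when $n_0$ is large.

So $\phi$ defines a morphism $\prod\mathbb{CP}^{d_k}\to\mathbb{CP}^{|S|-1}$. It is finite because $\mathcal O(1,\dots,1)$ is ample, and hence $|S|=m+1$. Its real part

$$f:\prod\mathbb{RP}^{d_k}\longrightarrow\mathbb{RP}^m$$

has finite fibres and a dense set of regular points. We need two distinct regular points with the same image. Suitable representatives of them are then $h$ and $h'$.

Suppose there are none, so that every regular value has at most one preimage. Around any point $x$, choose an arbitrarily small closed ball $B$ with $f(x)\notin f(\partial B)$. The mod 2 degree of $f|_B$ is constant near $f(x)$. It equals $1$, because regular values arbitrarily close to $f(x)$ are attained in $B$. So $f(B)$ is a neighbourhood of $f(x)$, and $f$ is open.

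Regular values are dense, so the open map $f$ is injective. By compactness and connectedness, it is a homeomorphism onto $\mathbb{RP}^m$. This is impossible: the first homology modulo 2 has rank at least two for the source and rank one for the target. ∎

Taking $S_k=\{-1,0,1\}^2$ in Theorems 6.1 and 6.2 gives Informal theorem 1.1.

## 7. Application to convolutional networks with activation

Let $\theta=(W,\beta)$, with biases $\beta_k\in\mathbb R^w$, and let $\sigma$ act entrywise. The network maps an input $u$ to $z_1$, where

$$z_K=W_K*u+\beta_K,\qquad z_k=W_k*\sigma(z_{k+1})+\beta_k\quad(k<K).$$

If $u\in\mathbb R^w$ is a spatially constant input, then every $z_k$ is constant. The Jacobian of the network at $u$ is then the convolution by

$$\operatorname{Jac}_\theta(u)=\Phi\big(W_1\Delta_1(u),\dots,W_K\Delta_K(u)\big),$$

where $\Delta_k(u)=\operatorname{diag}\sigma'(z_{k+1})$ for $k<K$ and $\Delta_K=I$. It is determined by $w$ directional derivatives. For a leaky ReLU, we set $\sigma'(0)=1$.

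**Theorem 7.1. Stable recovery of the individual kernels.** *Work in setting (A) or (B), with $w\ge2$, condition (2.1) and all $|S_k|\ge3$. Let $\sigma$ be real analytic and not affine, or a leaky ReLU with slope in $(0,1)$. For almost every $\theta$, there are constant inputs $u_0,\dots,u_m$ and constants $C,\eta_0>0$ with the following property. If $\theta'$ satisfies*

$$\eta:=\max_i\|\operatorname{Jac}_{\theta'}(u_i)-\operatorname{Jac}_\theta(u_i)\|\le\eta_0,$$

*then, after a permutation of its hidden channels, there are invertible diagonal matrices $R_k,R'_k$ such that*

$$\|R_kW'_kR'_k-W_k\|\le C\eta\qquad(1\le k\le K).$$

*In the analytic case, $m=1$ and almost every pair $(u_0,u_1)$ works. For a leaky ReLU, $m=(K-1)w$ suffices.*

*Proof.* Put $V^i_k=W_k\Delta_k(u_i)$ and $E^i_k=\Delta_k(u_0)^{-1}\Delta_k(u_i)$. We first arrange three properties.

1. The matrices $W_k(s)$, $s\in S_k$, and their sum are invertible. Moreover, $XW_k=W_kZ$ with constant matrices $X,Z$ forces $X=Z\in\mathbb RI$.
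2. Every $\Delta_k(u_i)$ is invertible, and every $V^i$ is stably identifiable.
3. For each $k<K$, some linear combination of $E^1_k,\dots,E^m_k$ has distinct diagonal entries.

Property 1 is generic, because $|S_k|\ge3$ and only scalars commute with two generic matrices.

Suppose $\sigma$ is analytic. Replacing the biases by the values $z_k(u)$ is a smooth change of variables in $(\theta,u)$. By Fubini's theorem and Theorem 6.1, for almost every $(\theta,u)$, property 2 holds at $u$ and $\sigma'\sigma''$ is nonzero at all entries of the $z_k(u)$. At such an input $u_0$, the map $u\mapsto z_{k+1}(u)$ is a local diffeomorphism. So is the map from $u$ to the diagonal of $\Delta_k(u_0)^{-1}\Delta_k(u)$. By analyticity, property 3 holds for almost every $u_1$.

For a leaky ReLU, the matrices $\Delta_k$ take finitely many values. So property 2 holds for almost every $W$ and all inputs. Each map $u\mapsto z_{k+1}(u)$ is a piecewise affine homeomorphism of $\mathbb R^w$. Choose $u_0$ away from the kinks. For each $k<K$ and each channel, choose an input away from the kinks that changes the sign of $z_{k+1}$ in that channel only. This gives property 3.

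Now let $\eta$ be small, and use primes for the quantities attached to $\theta'$. By property 2, there are invertible matrices $A^i_k$, equal to $I$ for $k=0$ and $k=K$, such that

$$\widetilde V^i_k:=A^i_{k-1}V'^i_k(A^i_k)^{-1}=V^0_kE^i_k+O(\eta).$$

In particular, every $\Delta'_k(u_i)$ is invertible. Fix $i\ge1$ and put

$$X_k=A^i_k(A^0_k)^{-1},\qquad F^i_k=A^0_kE'^i_k(A^0_k)^{-1}.$$

The identity $V'^i_k=V'^0_kE'^i_k$ becomes

$$X_{k-1}\widetilde V^0_k=\widetilde V^i_k\,X_k(F^i_k)^{-1}.$$

So the pair $(X_{k-1},X_k(F^i_k)^{-1})$ lies in the kernel of an $O(\eta)$ perturbation of the linear map

$$(X,Z)\mapsto XV^0_k-V^0_kE^i_kZ .$$

By property 1, the kernel of this map is spanned by $(I,(E^i_k)^{-1})$. The pair is therefore a scalar multiple of $(I,(E^i_k)^{-1})+O(\eta)$. Using this for both $k$ and $k+1$ shows that $F^i_k$ is a scalar multiple of $E^i_k+O(\eta)$, for every $k<K$.

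The columns of $A^0_k$ are common eigenvectors of the matrices $F^i_k$. By property 3, they are eigenvectors of an $O(\eta)$ perturbation of a fixed diagonal matrix with simple spectrum. Hence $A^0_k=(I+O(\eta))M_k$, where $M_k$ is the product of an invertible diagonal matrix and a permutation matrix. With $M_0=M_K=I$, we obtain

$$M_{k-1}W'_k\,\Delta'_k(u_0)M_k^{-1}\Delta_k(u_0)^{-1}=W_k+O(\eta),$$

which is the assertion. ∎

## References

[1] F. Malgouyres and J. Landsberg, *Multilinear compressive sensing and an application to convolutional linear networks*, arXiv:1703.08044.

[2] M. Kech and F. Krahmer, *Optimal injectivity conditions for bilinear inverse problems with applications to identifiability of deconvolution problems*, arXiv:1603.07316.

[3] Y. Li, K. Lee and Y. Bresler, *Identifiability and stability in blind deconvolution under minimal assumptions*, arXiv:1507.01308.

[4] K. Kohn, T. Merkh, G. Montúfar and M. Trager, *Geometry of linear convolutional networks*, arXiv:2108.01538.

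[5] K. Kohn, G. Montúfar, V. Shahverdi and M. Trager, *Function space and critical points of linear convolutional networks*, arXiv:2304.05752.

[6] N. Kayal, V. Nair and C. Saha, *Average-case linear matrix factorization and reconstruction of low width algebraic branching programs*, Comput. Complexity 28 (2019), 749–828.

[7] V. Vlačić and H. Bölcskei, *Affine symmetries and neural network identifiability*, Adv. Math. 376 (2021).

[8] V. Shahverdi, G. L. Marchetti and K. Kohn, *On the geometry and optimization of polynomial convolutional networks*, arXiv:2410.00722.

[9] Y. Hendi, D. Persson and M. Larfors, *The geometry of polynomial group convolutional neural networks*, arXiv:2603.29566.

[10] M. Grillo and G. Montúfar, *Most ReLU networks admit identifiable parameters*, arXiv:2605.03601.

[11] C. Bocci, E. Carlini and J. Kileel, *Hadamard products of linear spaces*, J. Algebra 448 (2016), 595–617.

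[12] L. Chiantini and C. Ciliberto, *Weakly defective varieties*, Trans. Amer. Math. Soc. 354 (2002), 151–178.

[13] R. Weissauer, *On subvarieties of abelian varieties with degenerate Gauss mapping*, arXiv:1110.0095.

[14] T. Krämer, *Characteristic cycles and the microlocal geometry of the Gauss map, II*, arXiv:1807.01929.

[15] T. Tao, *An uncertainty principle for cyclic groups of prime order*, Math. Res. Lett. 12 (2005), 121–127.

[16] M. Laurent, *Équations diophantiennes exponentielles*, Invent. Math. 78 (1984), 299–327.

[17] L. Lu and L. Székely, *A new asymptotic enumeration technique: the Lovász Local Lemma*, arXiv:0905.3983.
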